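\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{asmpt}[thm]{Assumption}
\newtheorem{conj}[thm]{Conjecture}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\rl}{r_{\mathrm{link}}}
\newcommand{\ri}{r_{\mathrm{index}}}
\newcommand{\rc}{r_{\mathrm{comp}}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\avg}{avg}

\title{Polynomial-Time Transfer Learning with a Shared Nonlinear Index}
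\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $K$ regression tasks with $n$ observations each. Their regression functions $f_k\circ g$ share an unknown $\beta$-H\"older index $g:[0,1]^d\to\R^q$, $\beta\ge2$, and have unrelated, possibly non-monotone $\alpha$-H\"older links, $\alpha\ge1$. The dimensions and smoothness levels are fixed and known. The noise is sub-Gaussian, and the covariate densities are Lipschitz, bounded below, and may differ across tasks. Squared error is averaged over tasks and integrated away from the boundary and from the critical points of $g$. We construct a polynomial-time estimator whose risk is, up to logarithms, at most
\[
n^{-\frac{2\alpha}{2\alpha+q}}+(nK)^{-\frac{2\beta}{2\beta+d}}+(n\sqrt K)^{-\frac{2\alpha}{2\alpha+\kappa}},\qquad \kappa=\frac q2+\frac{2d-q}{2\beta}.
\]
The first two terms are the minimax rate. They dominate the third for every $\beta$ and $K$ once $\alpha\ge2-q/d$, and so for all links with a Lipschitz derivative. For rougher links the third term is the price of efficient computation. Assuming the partite hypergraphic planted clique conjecture, we prove that no polynomial-time estimator improves the displayed rate by a power of $n$ when $\beta>2+q/(d-q)$ and $\beta\ge(2d-q)/(2\alpha)$. Under this conjecture the threshold $\alpha=2-1/d$ is sharp for a single index in every dimension $d\ge3$.
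\end{abstract}

\section{Introduction}

The generalized single-index model assumes that a regression function factors as $\mu=f\circ g$, with an unknown link $f$ and an unknown nonlinear index $g$. The factorization can remove the curse of dimensionality, but least squares over $f$ and $g$ is a large nonconvex problem. \citet{SK} avoid that problem by localization. Their estimator has a closed form and, for links with a Lipschitz derivative, pointwise squared error $n^{-4/(d+4)}$. This matches the minimax exponent when $g$ has two derivatives, but does not improve when $g$ has more.

A central motivation of \citet{SK}, which they do not pursue, is transfer learning. There are $K$ samples of size $n$, and
\begin{equation}\label{model}
\E[Y^{(k)}\mid X^{(k)}=x]=f_k(g(x)),\qquad 1\le k\le K .
\end{equation}
One hopes to learn $g$ from all $nK$ observations and to pay within each task only for its link. For an index with values in $\R^q$, the two costs are
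\[
\rl=n^{-\frac{2\alpha}{2\alpha+q}},\qquad \ri=(nK)^{-\frac{2\beta}{2\beta+d}}.
\]
The question is whether a tractable procedure can attain $\rl+\ri$. There are two obstacles. First, the links may oscillate, so similar responses do not imply similar index values, and distant regions must be aligned before they can share information about a link. Second, the links may cancel when tasks are averaged, and a region small enough to resolve $g$ may contain far less than one observation per task.

We show that the answer is governed by the smoothness of the links. Put
\[
\rc=(n\sqrt K)^{-\frac{2\alpha}{2\alpha+\kappa}},\qquad \kappa=\frac q2+\frac{2d-q}{2\beta}.
\]
Our results hold in fixed dimension, under the conditions of Section~\ref{setting}, with the error measured at interior points where $\nabla g$ is nondegenerate.
\begin{enumerate}
\item A polynomial-time estimator attains $\rl+\ri+\rc$ up to logarithms, and is stable under misspecification. If $\alpha\ge2-q/d$, it is minimax optimal up to logarithms for all $\beta\ge2$ and all $K$, including $K=1$.
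\item Assume the partite hypergraphic planted clique conjecture. If $\beta>2+q/(d-q)$ and $\beta\ge(2d-q)/(2\alpha)$, then $\rl+\ri+\rc$ is the optimal polynomial-time rate, up to a factor $n^{o(1)}$, whenever $K$ is a power of $n$.
\end{enumerate}
The exponent in the running time depends on $d$ and $\beta$. The estimator is meant to locate the limit of efficient estimation, and we do not propose it for practical use.

\subsection{Related Work}

\emph{Compositional function estimation.}
For one task, near-minimax rates are attained by model selection \citep{BB14} and by neural networks \citep{SH}. These guarantees require near-global minimization of a nonconvex criterion. \citet{JLT} construct local estimators for $q=1$ and $\alpha,\beta\le2$ that are optimal in the uniform norm. Their rate has $1+(d-1)/\beta$ in place of the link dimension $1$, which reflects that the link is learned again in each neighborhood. Our local expansion is related to their local models. The improvement comes from sharing links between neighborhoods.

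\medskip
\emph{Efficient estimators for structured indices.}
\citet{WMa,WMb} give efficient procedures when $g$ is a closest-point projection onto a curve or a manifold. The second paper allows vector responses and reaches the intrinsic rate, with constants polynomial in $d$. These papers need coarse monotonicity of the link, or full rank of its differential outside finitely many points. We allow a general smooth index and assume only smoothness of the links, but we do not control the dependence on $d$.

\medskip
\emph{Shared representations.}
Statistical guarantees for empirical risk minimization over a shared representation are given by \citet{Baxter} and \citet{MPR}. Shared linear structure with task-dependent links is studied by \citet{CGL} and \citet{CCK}. Here the shared object is nonparametric.

\medskip
\emph{Aggregation and reweighting.}
Averaging similar patches is the idea behind nonlocal means \citep{BCM}. Our aggregation step minimizes an upper confidence bound over convex combinations of noisy mean vectors. This device, and its square-root gain in the dimension, come from \citet{BFM}. We reweight the design in the spirit of \citet{NR} and \citet{SK}, with a doubly robust correction \citep{RRZ}. The main new ingredient in the upper bound is an iteration that removes the bias caused by imperfect alignment.

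\medskip
\emph{Computational lower bounds.}
Planted clique reductions in statistics go back to \citet{BR}. Hypergraphic versions are used by \citet{ZX} and \citet{LZ}, and the partite conjecture is due to \citet{BB20}. We borrow the conversion of edges to Gaussians \citep{MW,BBH} and the use of a random rotation \citep{BB19}. The new ingredient is a multiscale encoding of the clique in a smooth index. The alignment problem that arises resembles multi-reference alignment \citep{RBO}.

\subsection{Overview}
Section~\ref{procedure} describes the estimator. Section~\ref{rates} gives its risk and the minimax rate. Section~\ref{hardness} states the computational lower bound and works through the single-index case. The longer proofs are in Appendix~\ref{proofs}, and the external results they use are stated in Appendix~\ref{external}.

\subsection{Notation}
The norm $\|u\|_{C^s}$ is the maximum of the uniform norms of the derivatives of order less than $s$ and the $(s-\lceil s\rceil+1)$-H\"older seminorms of the highest of them. Thus $\alpha=1$ means a Lipschitz link. For $u=(u_1,\dots,u_K)$ we write $\|u\|_A^2=K^{-1}\sum_k\int_Au_k^2\,dx$, and we omit $A=[0,1]^d$. The smallest singular value of a $q\times d$ matrix is $s_q(\cdot)$. Grid cubes are half-open.

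Constants $C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the fixed parameters below. Algorithms may be randomized. We count arithmetic operations and, as is customary, ignore the rounding of real numbers; see \citet{MW} on discretization. A polynomial-time estimator is one that can be computed and evaluated in time polynomial in $nK$.

\subsection{Setting and assumptions}\label{setting}
Fix integers $1\le q<d$ and numbers $\alpha\ge1$, $\beta\ge2$, $B\ge2$ and $\iota\in(0,1/2)$. All are known to the estimator.

\begin{asmpt}\label{data}
The $K$ samples are independent, and sample $k$ consists of $n$ i.i.d.\ pairs $(X,Y)$ with the following properties.
\begin{enumerate}
\item (Covariates): $X$ has an unknown $B$-Lipschitz density $p_k$ on $[0,1]^d$, with $1/B\le p_k\le B$.
\item (Responses): $Y=\mu_k(X)+\varepsilon$, where $|\mu_k|\le B$, $\E[\varepsilon\mid X]=0$ and $\E[e^{\varepsilon^2/B^2}\mid X]\le2$.
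\end{enumerate}
\end{asmpt}

Let $\mathcal F$ be the set of pairs $(F,g)$, with $F=(f_1,\dots,f_K)$ and $g:[0,1]^d\to\R^q$, such that $\|f_k\|_{C^\alpha(\R^q)}\le B$ for all $k$ and each component of $g$ has $C^\beta$ norm at most $B$. The \emph{regular set} of $g$ is
\[
\cR_\iota(g)=\{x\in[\iota,1-\iota]^d:\ s_q(\nabla g(x))\ge\iota\}.
\]
This is a quantitative version of the set of interior points with $\nabla g\ne0$ at which \citet{SK} work. The worst-case risk of $\hat\mu=(\hat\mu_1,\dots,\hat\mu_K)$ is
\[
\mathfrak R(\hat\mu)=\sup\E\|\hat\mu-\mu\|^2_{\cR_\iota(g)},
\]
where the supremum is over $(F,g)\in\mathcal F$ and all laws satisfying Assumption~\ref{data} with $\mu=F\circ g$.

\subsection{Identifiability}
The pair $(F,g)$ is determined at best up to a reparametrization of the index, and $g$ is not determined at all where the links are flat. The procedure therefore never tries to recognize the true index. For each local guess of $g$, it builds a small \emph{linear space} of links. We only show that, when the guess is correct, this space nearly contains $F$. A final least squares fit chooses among the guesses.

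\section{Estimation procedure}\label{procedure}

The procedure works on two spatial scales. On coarse cubes it enumerates polynomial approximations of $g$ and uses them to align distant regions. On fine cubes it corrects these approximations, using all tasks at once. We take $n$ larger than a constant, and output zero otherwise.

If $K\ge2n^d$, we split the tasks into groups with sizes in $[n^d,2n^d)$ and treat each group separately. For such sizes $\ri$ and $\rc$ are already at most $\rl$. So assume $K<2n^d$.

\medskip
\emph{Scales.}
Let $\ell=\lceil\log n\rceil$. Let $\delta$ be the smallest power of two with $\delta^{2\alpha}\ge\max\{\rl,\ri,\rc\}$, and put $\tau=\delta^\alpha$. Then
\begin{equation}\label{budget}
nK\tau^2\ \ge\ \max\{K\delta^{-q},\ \delta^{-\alpha d/\beta},\ \sqrt K\,\delta^{-\kappa}\}.
\end{equation}
Let $h$ and $h_0$ be the largest powers of two with $h^\beta\le\delta/\ell$ and $h_0^\beta\le\tau/\ell$. Then $h\ge\max\{h_0,\delta\}$, and $h$ is at most a negative power of $n$. \emph{Coarse cubes} are the dyadic cubes of side $h$ that meet $[\iota/2,1-\iota/2]^d$. \emph{Fine cubes} are their dyadic subcubes of side $h_0$. \emph{Bins} are dyadic cubes of side $\delta$ in $\R^q$.

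\medskip
\emph{Batches.}
Truncate all responses to $[-\ell,\ell]$. From half of each sample, compute a histogram estimate $\hat p_k$ with mesh $1/\lceil n^{1/(d+2)}\rceil$, clipped to $[1/B,B]$. A \emph{draw} $(k,X,Y,X')$ consists of a uniformly chosen task $k$, an unused observation $(X,Y)$ from that task, and an independent uniform point $X'\in[0,1]^d$. A \emph{batch} consists of $N=\lfloor nK/\ell^5\rfloor$ draws. If a task runs out of observations, we output zero.

\medskip
\emph{Candidates.}
A \emph{candidate} is a pair $c=(Q,\pi)$. Here $Q$ is a coarse cube with center $x_Q$, and $\pi:\R^d\to\R^q$ is a polynomial in $x-x_Q$ of degree less than $\beta$. Its coefficients lie in $h^\beta\Z\cap[-2B,2B]$, and $s_q(\nabla\pi(x_Q))\ge\iota/4$. There are at most $n^C$ candidates.

Let the columns of $E$ be an orthonormal basis of $\ker\nabla\pi(x_Q)$, and set $\Psi(x)=(\pi(x),E^\top(x-x_Q))$. On a ball of constant radius about $x_Q$, this map is a diffeomorphism whose inverse $\Phi$ has bounded derivatives of each fixed order. For a large integer constant $C_1$, define the \emph{window} and the \emph{patch} of $c$ by
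\[
I_c=h\lfloor\pi(x_Q)/h\rfloor+[-C_1h,C_1h)^q,\qquad P_c=\Phi\big(I_c\times[-C_1h,C_1h)^{d-q}\big).
\]
The patch contains $Q$ and has diameter $O(h)$. Only $O(h^{-q})$ distinct windows occur. The weight
\[
w_c=(2C_1h)^{-d}\,|\det\nabla\Psi|\,\mathbf 1_{P_c}
\]
is a probability density, of order $h^{-d}$ on $P_c$, under which $\Psi(X)$ is uniform on the box defining $P_c$.

\medskip
\emph{Profiles.}
For a window $I$, let $\cS_I$ be the space of maps $U:I\to\R^K$ that are polynomials of degree less than $\alpha$ on each bin. We give it the Hilbert norm $|U|^2=K^{-1}\sum_k\avg_{t\in I}U_k(t)^2$. Its dimension is $D\asymp K(h/\delta)^q$. The \emph{profile} $T_cu\in\cS_{I_c}$ of a function $u:[0,1]^d\to\R^K$ is defined by
\[
\langle T_cu,U\rangle=\frac1K\sum_k\int w_c(x)\,u_k(x)\,U_k(\pi(x))\,dx .
\]
Equivalently, $T_cu$ is the projection onto $\cS_{I_c}$ of $t\mapsto\avg_yu(\Phi(t,y))$. Given a pilot estimate $\tilde\mu$ and a batch, the \emph{empirical profile} $Z_c\in\cS_{I_c}$ is defined by
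\begin{equation}\label{empirical}
\langle Z_c,U\rangle=\frac1N\sum_{(k,X,Y,X')}\Big[\frac{Y-\tilde\mu_k(X)}{\hat p_k(X)}\,\phi_k(X)+\tilde\mu_k(X')\,\phi_k(X')\Big],\qquad \phi=w_c\cdot(U\circ\pi).
\end{equation}
We set $\sigma^2=C_2/(Nh^d)$, where the constant $C_2$ is chosen in \eqref{variance} below.

\medskip
\emph{Multipliers.}
Fix an orthonormal basis of the scalar polynomials of degree less than $\alpha$ on $[0,\delta)^q$. Translate it to each bin $b$, whose lower corner we call $t_b$. An element of $\cS_I$ is then a family of coefficient matrices $U_b$, with one row per basis function and one column per task. For $j\ge0$, let $\cA_j$ be the linear space of operators
\[
(U_b)_b\ \longmapsto\ (M(t_b)\,U_b)_b,
\]
where $M$ takes values in square matrices and is a polynomial of degree at most $j\beta$ on each dyadic cube of side $h_0$ in $\R^q$. These operators act in the same way on all tasks. We have $\cA_i\cA_j\subset\cA_{i+j}$, and $\cA_0$ contains the identity and the binwise derivatives.

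Finally, for a linear space $\cL\subset\cS_{I_c}$, let $\cV_c(\cL)$ be the span of the functions $x\mapsto P(x)\,U(\pi(x))$ on $Q$. Here $U\in\cL$, and the scalar function $P$ is a polynomial of degree less than $\beta$ on each fine cube.

\begin{algorithm}[h]
\caption{One pass of profile aggregation}\label{alg}
\textbf{Input:} a pilot estimate $\tilde\mu$ with values in $[-2B,2B]^K$.
\begin{enumerate}
\item For $i=1,\dots,\ell$, take $\ell^2+1$ fresh batches and compute the profiles $Z_c^{(0)},\dots,Z_c^{(\ell^2)}$ of all candidates. Then do the following for each candidate $c$, with $c'$ ranging over all candidates that have the same window as $c$.
\begin{enumerate}
\item Let $\Pi$ project onto the orthogonal complement of $V_{c,i}=\sum_{1\le j<i}\cA_{i-j}\hat\theta_{c,j}$. Put $W_{c'}=\Pi Z_{c'}^{(0)}$.
\item Let $y_{c'}$ be a median of $\langle Z_c^{(j)},W_{c'}-W_c\rangle$ over $1\le j\le\ell^2$.
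\item Set $\hat\theta_{c,i}=\sum_{c'}\lambda_{c'}W_{c'}$, where the probability vector $\lambda$ minimizes, to within $1/n$,
\[
\mathcal J(\lambda)=\Big|\sum_{c'}\lambda_{c'}W_{c'}\Big|^2-2\sum_{c'}\lambda_{c'}y_{c'}+4\sigma\sum_{c'}\lambda_{c'}|W_{c'}-W_c| .
\]
\item Set $\cL_{c,i}=V_{c,i}+\cA_0\hat\theta_{c,i}$.
\end{enumerate}
\item Take a fresh batch. On each coarse cube $Q$, minimize $\sum_{X\in Q}(Y-v_k(X))^2$ over the candidates $c=(Q,\pi)$ and over $v\in\cV_c(\cL_{c,\ell})$.
\end{enumerate}
\textbf{Output:} the fitted function clipped to $[-2B,2B]^K$, and zero outside the coarse cubes.
\end{algorithm}

The estimator $\hat\mu$ is obtained from $\ell$ passes of Algorithm~\ref{alg}. The first pilot is zero, and each later pilot is the output of the previous pass. The procedure involves polynomially many linear algebra problems and convex quadratic programs, all of polynomial size. The programs have polynomially bounded coefficients, so projected gradient descent solves them to accuracy $1/n$ in polynomial time. Including the grouping of tasks, the total time is $O(Kn^C)$.

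\section{Rates of the Estimator}\label{rates}

Our main result is an oracle inequality. It does not require \eqref{model} to hold exactly.

\begin{thm}[Risk of the estimator]\label{upper}
Under Assumption~\ref{data}, for all $n\ge2$, $K\ge1$ and $(F,g)\in\mathcal F$,
\[
\E\|\hat\mu-\mu\|^2_{\cR_\iota(g)}\le C\|\mu-F\circ g\|^2+C(\log n)^C(\rl+\ri+\rc).
\]
\end{thm}

The proof is in Appendix~\ref{proofupper}. It rests on a description of the alignment bias. If a coarse cube $Q$ meets $\cR_{\iota/2}(g)$, then rounding the Taylor coefficients of $g$ at $x_Q$ to $h^\beta\Z$ gives a candidate. We call it the \emph{correct} candidate of $Q$. For a window $I$, let $\theta_I\in\cS_I$ equal, on each bin $b$, the Taylor polynomial of $F$ at $t_b$.

\begin{lemma}[Misalignment is a small multiplier]\label{structure}
Let $(F,g)\in\mathcal F$, and let $Q$ be a coarse cube meeting $\cR_{\iota/2}(g)$. Let $c$ be its correct candidate and put $\theta=\theta_{I_c}$.
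\begin{enumerate}
\item \textup{(Profile):} There is $A_Q\in\cA_1$ with $\|A_Q\|_\op\lesssim1/\ell$ and $|T_c(F\circ g)-\theta-A_Q\theta|\lesssim\tau$.
\item \textup{(Approximation):} If a linear space $\cL\subset\cS_{I_c}$ satisfies $\cA_0\cL\subset\cL$, then
\[
\inf_{v\in\cV_c(\cL)}\|v-F\circ g\|_Q^2\lesssim h^d\{\tau^2+\dist(\theta,\cL)^2\}.
\]
\end{enumerate}
\end{lemma}

The lemma, proved in Appendix~\ref{proofstructure}, explains the iteration. The bias $A_Q\theta$ can be much larger than $\tau$, and it differs between cubes. But if $\theta$ is within $\Delta$ of a space $\cL$, then all these biases are within $O(\Delta/\ell)$ of the span of $\cA_1\cL$. After that span is projected out, the correct profiles nearly agree and can be aggregated. Each round thus contracts the error, while the degree of the multipliers grows only additively. In the end there are only $\ell^C$ free parameters per fine cube, \emph{however large $K$ is}. This is why the index is learned at sample size $nK$.

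\begin{prop}[Minimax rate]\label{minimax}
For $n\ge2$ and $K\ge1$, with the infimum over all estimators,
\[
\rl+\ri\ \lesssim\ \inf_{\bar\mu}\mathfrak R(\bar\mu)\ \lesssim\ (\log n)^C(\rl+\ri).
\]
\end{prop}

This follows from standard arguments, given in Appendix~\ref{proofminimax}.

\begin{cor}[Minimax transfer in polynomial time]\label{optimal}
If $\alpha\ge2-q/d$, then $\mathfrak R(\hat\mu)\lesssim(\log n)^C(\rl+\ri)$ for all $n\ge2$ and $K\ge1$.
\end{cor}

\begin{proof}
Define $t\in(0,1]$ by $t^{2\alpha}=\max\{\rl,\ri\}$. Then $n\ge t^{-2\alpha-q}$ and $nK\ge t^{-2\alpha-\alpha d/\beta}$. Take the geometric mean and use $\alpha d\ge2d-q$. This gives $n\sqrt K\ge t^{-2\alpha-\kappa}$, that is, $\rc\le t^{2\alpha}$. Now apply Theorem~\ref{upper}.
\end{proof}

For a single index and links with a Lipschitz derivative, the rate is $n^{-4/5}+(nK)^{-2\beta/(2\beta+d)}$. The rate for a known index is therefore reached, up to logarithms, as soon as $K\ge n^{(2d/\beta-1)/5}$. One task suffices when $\beta\ge2d$.

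\section{A computational barrier for rough links}\label{hardness}

We now show that $\rc$ cannot in general be removed. We use the following consequence of the $k$-partite hypergraphic planted clique conjecture of \citet{BB20}.

\begin{conj}[Partite hypergraphic planted clique]\label{hpc}
Fix $s\ge3$ and $\epsilon>0$. A vertex set is divided into $M_0$ known parts of size $R$. Under $H_0$, each set of $s$ vertices is a hyperedge independently with probability $1/2$. Under $H_1$, one vertex is also chosen uniformly from each part, and all $s$-subsets of the chosen vertices are added as hyperedges. Along a sequence with $M_0\to\infty$ and $R\asymp M_0^{1+\epsilon}$, no randomized polynomial-time test has both error probabilities tending to zero.
\end{conj}

In this regime the clique is polynomially smaller than the square root of the number of vertices.

\begin{thm}[Computational lower bound]\label{lower}
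Assume Conjecture~\ref{hpc}. Let $\beta>2+q/(d-q)$ and $K=\lceil n^\zeta\rceil$ for a fixed $\zeta\ge0$. Then there is no $\eta>0$ for which a polynomial-time estimator $\bar\mu$ satisfies
\[
\mathfrak R(\bar\mu)=O\big(n^{-\eta}\min\{\rc,(nK)^{-1/2}\}\big).
\]
This holds even if the covariates are known to be uniform and the noise standard Gaussian.
\end{thm}

The proof is in Appendix~\ref{prooflower}. It stores the clique in the slopes of $g$ at many scales. A slope must be switched off smoothly before it can change, and the reduction loses a factor wherever this happens. We stagger the scales so that, out of $J$ scales, only $O(\log J)$ are switching at any location. The loss in the exponent then vanishes as $J\to\infty$.

\begin{cor}[The optimal polynomial-time rate]\label{exact}
Under the hypotheses of Theorem~\ref{lower}, suppose also that $\beta\ge(2d-q)/(2\alpha)$. Then no polynomial-time estimator has risk $O(n^{-\eta}(\rl+\ri+\rc))$ for any $\eta>0$.
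\end{cor}

\begin{proof}
Each of the three rates is a power of $n$, up to constants. If $\rc\lesssim\rl+\ri$, Proposition~\ref{minimax} applies. Otherwise $\rc$ dominates. Write $\rc=t^{2\alpha}$. Since $\rc\ge\rl$ and $2\kappa\le2\alpha+q$, we have $t^{-2\kappa}\le t^{-2\alpha-q}\le n$. Hence $\rc=t^{-\kappa}/(n\sqrt K)\le(nK)^{-1/2}$, and Theorem~\ref{lower} applies.
\end{proof}

\emph{Example: a single index.}
Let $q=1$, $d\ge3$ and $1\le\alpha<2-1/d$. Every $\beta\in[\alpha d,2d-1)$ satisfies the conditions of Corollary~\ref{exact}. For such $\beta$ the minimax rate is $n^{-2\alpha/(2\alpha+1)}$, up to logarithms, even with one task. Under Conjecture~\ref{hpc}, a polynomial-time estimator attains this exponent if and only if
\[
\zeta\ \ge\ \frac{(2d-1)/\beta-1}{2\alpha+1},
\]
and the right side is positive. So the threshold in Corollary~\ref{optimal} cannot be lowered. In this range, additional tasks leave the minimax exponent unchanged and help only computationally. For Lipschitz links and $d=\beta=3$, the minimax rate is $n^{-2/3}$, while the optimal polynomial-time rate is $n^{-2/3}+(n\sqrt K)^{-3/5}$.

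\section{Conclusion}
When $\alpha\ge2-q/d$, the full statistical benefit of a shared nonlinear index is available in polynomial time, without monotone links or diverse tasks. Below this threshold, and in the range of Corollary~\ref{exact}, the same estimator has the best exponent among efficient procedures, conditionally on Conjecture~\ref{hpc}. Two questions remain open. Our upper bound does not cover neighborhoods of the boundary or of the critical points of $g$. Also, for $\alpha<2-q/d$ and small $\beta$, the upper and lower bounds need not match.

\appendix

\section{Proofs of key results}\label{proofs}

\subsection{Proof of Lemma~\ref{structure}}\label{proofstructure}

Write $c=(Q,\pi)$ and $r=g-\pi$. By Taylor's theorem, $u\mapsto h^{-\beta}r(x_Q+hu)$ has bounded $C^\beta$ norm on any ball of constant radius. In particular $|r|\lesssim\delta/\ell$ on $P_c$. For $x\in P_c$, the point $g(x)$ is therefore within $O(\delta)$ of the corner of the bin containing $\pi(x)$. Replace $F$ by its Taylor polynomial at that corner, and expand this polynomial about $\pi(x)$. Uniformly over tasks,
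\begin{equation}\label{expansion}
F(g(x))=\theta(\pi(x))+\sum_{1\le|j|<\alpha}\frac{r(x)^j}{j!}\,\partial^j\theta(\pi(x))+O(\tau).
\end{equation}
Here $j$ is a multi-index and derivatives are taken binwise. The coordinates of $\partial^j\theta$ are bounded. By scaling, $\partial^j$ has operator norm $O(\delta^{-|j|})$ on $\cS_{I_c}$.

\emph{Part 1.} Put $\rho_j(t)=\avg_yr(\Phi(t,y))^j$. After the argument is rescaled by $h$, this function has $C^\beta$ norm $O(h^{\beta|j|})$, because $\Phi$ has bounded derivatives. Let $P_j$ be its piecewise Taylor approximation of degree less than $\beta$ on the dyadic cubes of side $h_0$. For $|j|\ge1$,
\begin{equation}\label{Pj}
\|P_j\|_\infty\lesssim h^{\beta|j|}\le(\delta/\ell)^{|j|},\qquad \|P_j-\rho_j\|_\infty\lesssim h^{\beta|j|}(h_0/h)^\beta\le\tau .
\end{equation}
Let $A_QU$ be the projection onto $\cS_{I_c}$ of $\sum_{1\le|j|<\alpha}P_j\,\partial^jU/j!$. Then $\|A_Q\|_\op\lesssim1/\ell$. Averaging \eqref{expansion} over $y$ and projecting gives $|T_c(F\circ g)-\theta-A_Q\theta|\lesssim\tau$.

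It remains to check that $A_Q\in\cA_1$. The operator acts separately on each bin, and identically on all tasks. In the basis $(e_m)$, its matrix on the bin $b$ has entries
\[
\sum_{1\le|j|<\alpha}\frac1{j!}\avg_{u\in[0,\delta)^q}P_j(t_b+u)\,e_m(u)\,\partial^je_{m'}(u).
\]
If $h_0\ge\delta$, these entries are polynomials in $t_b$ of degree less than $\beta$ on each cube of side $h_0$. If $h_0<\delta$, each such cube contains at most one corner $t_b$, so the condition holds trivially.

\emph{Part 2.} Now let $P_j$ be the piecewise Taylor approximation of $r^j$ on the fine cubes of $Q$, with $P_0=1$. The bounds \eqref{Pj} hold with $r^j$ in place of $\rho_j$. Let $U\in\cL$ be nearest to $\theta$, and put $v=\sum_{|j|<\alpha}P_j\cdot(\partial^jU\circ\pi)/j!$. Since $\partial^j\in\cA_0$, we have $v\in\cV_c(\cL)$. Since $w_c\gtrsim h^{-d}$ on $Q$, every $U'\in\cS_{I_c}$ satisfies $\|U'\circ\pi\|_Q^2\lesssim h^d|U'|^2$. By \eqref{expansion},
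\[
\|v-F\circ g\|_Q^2\lesssim h^d\tau^2+h^d\sum_{|j|<\alpha}\delta^{2|j|}|\partial^j(U-\theta)|^2\lesssim h^d\{\tau^2+|U-\theta|^2\}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{upper}}\label{proofupper}

\emph{Preliminary reductions.}
The bound averages over groups of tasks, so we may assume $K<2n^d$. We may also take $n$ large. Truncation changes each $\mu_k$ by at most $1/n$ uniformly, and leaves $\E[Y^2\mid X]$ bounded. We therefore write $\mu$ for the regression function of the truncated responses.

The estimator is bounded and $\tau^2\ge1/n$, so events of probability $O(1/n)$ can be ignored. The procedure makes at most $nK/4$ draws. By a binomial tail bound, the probability that some task runs out is $O(1/n)$, so we may analyze the procedure with i.i.d.\ draws. By Bernstein's inequality and the Lipschitz condition, with probability $1-O(1/n)$,
\begin{equation}\label{density}
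\max_k\|p_k/\hat p_k-1\|_\infty\le1/\ell .
\end{equation}
We condition on histograms satisfying \eqref{density}.

Put $\cR^s=\cR_{\iota(1+s/\ell)/2}(g)$ for $0\le s\le\ell$. Consider pass $s\ge1$, and condition on its pilot $\tilde\mu$. Call a coarse cube \emph{regular} if it meets $\cR^s$. The patch of its correct candidate lies in $\cR^{s-1}$, because $\nabla g$ is Lipschitz and $h=o(1/\ell)$. These patches have bounded overlap. From now on $Q$ and $Q'$ denote regular cubes and also stand for their correct candidates.

\medskip
\emph{Step 1: moments of the profiles.}
For any square-integrable $\phi$, a summand in \eqref{empirical} has variance $O(\|\phi\|^2)$ and mean $K^{-1}\sum_k\int\nu_k\phi_k$, where
\[
\nu_k=\mu_k+(p_k/\hat p_k-1)(\mu_k-\tilde\mu_k).
\]
Also $\|w_c\cdot(U\circ\pi)\|^2\lesssim h^{-d}|U|^2$. For a suitable constant $C_2$ we conclude that
\begin{equation}\label{variance}
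\E Z_c=T_c\nu,\qquad \operatorname{Var}\langle Z_c,U\rangle\le\sigma^2|U|^2 .
\end{equation}
Let $m_I$ be the number of regular cubes with window $I$. By bounded overlap, the average of their empirical profiles has variance $O(\sigma^2/m_I)$ in every unit direction. Its total variance is thus $O(\sigma^2D/m_I)$.

Put $e_Q=|T_Q(\nu-F\circ g)|$. Jensen's inequality gives $e_Q^2\lesssim h^{-d}\|\nu-F\circ g\|^2_{P_Q}$. By bounded overlap and \eqref{density},
\begin{equation}\label{misspec}
h^d\sum_Qe_Q^2\lesssim\mathcal E,\qquad\text{where}\quad\mathcal E=\|\mu-F\circ g\|^2+\ell^{-2}\|\tilde\mu-\mu\|^2_{\cR^{s-1}}.
\end{equation}

\medskip
\emph{Step 2: one round contracts the error.}
Fix $Q$, with window $I$, and write $\theta=\theta_I$. Let $\Delta_i=\dist(\theta,\cL_{Q,i})$, where $\cL_{Q,0}=\{0\}$. Always $\Delta_i\le|\theta|\lesssim1$. Condition on the rounds before round $i$, and use the notation of Algorithm~\ref{alg} with $c=Q$. Averages over $Q'$ are taken over the $m_I$ regular cubes with window $I$.

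Let $U\in\cL_{Q,i-1}$ be nearest to $\theta$. Since $\cA_1\cL_{Q,i-1}\subset V_{Q,i}$, we have $\Pi A_{Q'}\theta=\Pi A_{Q'}(\theta-U)$. Lemma~\ref{structure} then gives
\begin{equation}\label{bias}
b_{Q'}:=|\Pi T_{Q'}\nu-\Pi\theta|\lesssim\Delta_{i-1}/\ell+\tau+e_{Q'} .
\end{equation}

Put $z=\Pi T_Q\nu$. Given batch $0$, Chebyshev's inequality and \eqref{variance} show that each inner product in step (b) is within $2\sigma|W_{c'}-W_Q|$ of $\langle z,W_{c'}-W_Q\rangle$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, all the medians $y_{c'}$ have this accuracy, except with probability $n^Ce^{-\ell^2/8}\le1/n$. On that event, for every probability vector $\lambda$, with $W_\lambda=\sum_{c'}\lambda_{c'}W_{c'}$,
\[
|W_\lambda-z|^2\ \le\ \mathcal J(\lambda)-2\langle z,W_Q\rangle+|z|^2\ \le\ |W_\lambda-z|^2+8\sigma\sum_{c'}\lambda_{c'}|W_{c'}-W_Q| .
\]
Compare the chosen vector with the uniform distribution on the cubes $Q'$. This yields
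\[
|\hat\theta_{Q,i}-z|^2\le\Big|\avg_{Q'}W_{Q'}-z\Big|^2+8\sigma\avg_{Q'}|W_{Q'}-W_Q|+\frac1n .
\]
Incorrect candidates do not appear in this bound.

Let $\bar b^2=b_Q^2+\avg_{Q'}b_{Q'}^2$. By Step 1, the first term on the right has expectation $O(\bar b^2+\sigma^2D/m_I)$. The second has expectation $O(\sigma\bar b+\sigma^2\sqrt D)=O(\bar b^2+\sigma^2\sqrt D)$. Moreover $\theta-\Pi\theta+\hat\theta_{Q,i}\in\cL_{Q,i}$, so $\Delta_i\le|\hat\theta_{Q,i}-z|+b_Q$. Together with \eqref{bias}, this gives
\[
\E\Delta_i^2\le\frac C{\ell^2}\,\E\Delta_{i-1}^2+C\Big(\tau^2+e_Q^2+\avg_{Q'}e_{Q'}^2+\sigma^2\sqrt D+\frac{\sigma^2D}{m_I}\Big).
\]

\medskip
\emph{Step 3: summing over cubes.}
Iterate the last bound $\ell$ times, and note that $(C/\ell^2)^\ell\le1/n$. The sum of $1/m_I$ over regular cubes is the number of windows in use, which is $O(h^{-q})$. With \eqref{misspec}, we obtain
\[
h^d\sum_Q\E\dist(\theta_{I_Q},\cL_{Q,\ell})^2\lesssim\mathcal E+\tau^2+\sigma^2\sqrt D+h^{d-q}\sigma^2D .
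\]
By the definitions of $h$, $D$ and $\sigma$,
\[
\sigma^2\sqrt D\lesssim\frac{\sqrt K\,h^{q/2-d}\delta^{-q/2}}N\lesssim\ell^C\,\frac{\sqrt K\,\delta^{-\kappa}}{nK},\qquad h^{d-q}\sigma^2D\lesssim\ell^C\,\frac{K\delta^{-q}}{nK}.
\]
Both are $O(\ell^C\tau^2)$ by \eqref{budget}. Each $\cL_{Q,\ell}$ is invariant under $\cA_0$. The second part of Lemma~\ref{structure} therefore gives
\begin{equation}\label{approx}
\E\sum_Q\inf_{v\in\cV_Q(\cL_{Q,\ell})}\|v-\mu\|_Q^2\lesssim\mathcal E+\ell^C\tau^2 .
\end{equation}

\medskip
\emph{Step 4: the least squares fit.}
Take any candidate $c$, with polynomial $\pi$, and any of its fine cubes. Consider the bins that meet the image of the fine cube under $\pi$. Their corners lie in $O(1)$ dyadic cubes of side $h_0$. Indeed, if $h_0\ge\delta$ the corners form a set of diameter $O(h_0)$, and if $h_0<\delta$ there are only $O(1)$ such bins. Restricted to these bins, each space $\cA_{\ell-j}\hat\theta_{c,j}$ has dimension $O(\ell^q)$. Hence $\dim\cV_c(\cL_{c,\ell})\lesssim\ell^{q+1}(h/h_0)^d$.

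Let $\Omega$ be the union of the regular cubes, and condition on all batches of the pass except the last. The fit, multiplied by $\mathbf 1_\Omega$, is a least squares estimator for the response $Y\mathbf 1_\Omega(X)$ and the covariate $(X,k)$. It ranges over a union of at most $n^{Ch^{-d}}$ linear spaces, each of dimension at most $D_0=C\ell^{q+1}h_0^{-d}$. By Sauer's lemma, the VC dimension $V$ of the subgraphs satisfies $2^V\le n^{Ch^{-d}}(V+1)^{D_0+1}$. So $V\lesssim\ell^C\delta^{-\alpha d/\beta}$.

Apply Theorem~\ref{ls} with bound $\ell$. Clipping further to $[-2B,2B]$ cannot increase the error, and the design norm is equivalent to $\|\cdot\|$. By \eqref{budget} and \eqref{approx}, the output $\hat\mu^{(s)}$ of pass $s$ satisfies
\[
\E\|\hat\mu^{(s)}-\mu\|^2_{\cR^s}\le\frac C{\ell^2}\,\E\|\hat\mu^{(s-1)}-\mu\|^2_{\cR^{s-1}}+C\|\mu-F\circ g\|^2+C\ell^C\tau^2 .
\]
Iterate over $s=1,\dots,\ell$. Since $\cR^\ell=\cR_\iota(g)$ and $\tau^2\asymp\rl+\ri+\rc$, the theorem follows. \qed

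\subsection{Proof of Proposition~\ref{minimax}}\label{proofminimax}

For the lower bound, use uniform covariates and standard Gaussian noise. First take $g(x)=(x_1,\dots,x_q)$, and draw the links independently from the prior of Theorem~\ref{assouad} in dimension $q$. The other tasks and the other coordinates carry no information about $f_k$. The Bayes risk is therefore $\gtrsim\rl$.

Next let all links equal one smooth bounded function, which on $[-1,2]^q$ is a small constant multiple of the first coordinate. Take $g(x)=(x_1+G(x),x_2,\dots,x_q)$, with $G$ in a small $C^\beta$ ball. Then $\cR_\iota(g)=[\iota,1-\iota]^d$, and the problem is that of estimating $G$ from $nK$ observations. Theorem~\ref{assouad} gives the bound $\ri$.

For the upper bound, group the tasks and truncate the responses as before. Put $t^2=\rl+\ri$. The links are Lipschitz, so Theorem~\ref{entropy} gives a uniform $t$-net of the functions $(x,k)\mapsto f_k(g(x))$ with log-cardinality $O(Kt^{-q/\alpha}+t^{-d/\beta})=O(nKt^2)$. Apply Theorem~\ref{ls} to least squares over this net, based on $\lfloor nK/4\rfloor$ draws. \qed

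\subsection{Proof of Theorem~\ref{lower}}\label{prooflower}

Suppose that such an estimator $\bar\mu$ exists. We may decrease $\eta$, so we take it small. We construct a test that contradicts Conjecture~\ref{hpc}.

\medskip
\emph{Step 1: parameters.}
Let $J$ be a large integer, chosen at the end of Step 5. In this proof, constants in $\lesssim$ and $\asymp$ may depend on $J$. Let $\rho\to\infty$ through the even integers, and set
\[
u=\min\Big\{\frac{1+\zeta/2}{2\alpha+\kappa},\frac1{2\kappa}\Big\},\qquad h=\rho^{-J},\qquad \delta=(h/\rho)^\beta,\qquad n=\lceil\delta^{-1/u}\rceil .
\]
The symbols $h$, $\delta$ and $\tau$ are redefined for this proof. With $r=\delta^{-\kappa}/(n\sqrt K)$, the choice of $u$ gives
\begin{equation}\label{r}
r\asymp\min\{\rc,(nK)^{-1/2}\},\qquad r\lesssim\delta^{2\alpha},\qquad \delta^{-2\kappa}\le n .
\end{equation}
Put $\tau^2=n^{-\eta/2}r$. For small $\eta$, the quantity $nK\tau^2$ grows as a power of $n$.

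Let $\gamma=(1+1/J)\,d/(d-q)$ and $\vartheta=(1+\gamma)/\beta$. By the condition on $\beta$, for large $J$ the number $\vartheta$ is below a constant less than one that does not depend on $J$. Define
\[
M=\rho^d,\quad R_0=\lceil\rho^\gamma\rceil,\quad R=R_0^{d-q}\asymp M^{1+1/J},\quad L_0=\lceil h/\delta\rceil,\quad L=L_0^q .
\]
Let $J'$ be the least integer greater than $\lim_{\rho\to\infty}\log(KL)/\log(MR)$. The ratio $J'/J$ is bounded independently of $J$.

Write $a\approx b$ if $|\log(a/b)|\le C(\log J/J)\log n$ for large $\rho$, with $C$ independent of $J$. Then $\rho\approx M\approx R\approx1$, and
\begin{equation}\label{sizes}
R^J\approx h^{-d},\qquad R^{J'}=(MR)^{J'/2}(R/M)^{J'/2}\approx\sqrt{KL},\qquad \sqrt L\,h^{-d}\approx\delta^{-\kappa}.
\end{equation}

\medskip
\emph{Step 2: from the hypergraph to a Gaussian array.}
Take an instance of Conjecture~\ref{hpc} with $s=J+J'$ and $M_0=sM$ parts of size $R$. Divide the parts into $s$ groups of $M$. Index the parts of each group by \emph{sites} $i\in(\Z/\rho\Z)^d$, and the vertices of each part by \emph{labels} $a\in\{0,\dots,R_0-1\}^{d-q}$. Under $H_1$, let $a^*_{j,i}$ be the planted label at site $i$ of group $j$. Keep only the $s$-sets with one vertex in each group. Their edge indicators form a tensor of order $s$.

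Let $m=1/\log n$, and let $\varphi_m$ be the $N(m,1)$ density. Independently replace each $1$ in the tensor by a draw from $\varphi_m$. Replace each $0$ by a draw from the density proportional to $(2\varphi_0-\varphi_m)_+$, using rejection sampling. A fair bit then becomes a variable whose total variation distance from $N(0,1)$ is at most $\int(\varphi_m-2\varphi_0)_+$. The integrand vanishes below $(\log2)/m$, so this distance is smaller than every power of $1/n$. Up to total variation $o(1)$, we thus obtain i.i.d.\ standard Gaussian noise, to which $H_1$ adds $m$ in the entries whose vertices are all planted.

Merge the last $J'$ modes into one of size $(MR)^{J'}\ge KL$. Apply a Haar-distributed orthogonal matrix along this mode, which leaves the law of the noise unchanged. Keep $KL$ coordinates, and index them by a task $k$ and a frequency $\omega\in\{L_0+1,\dots,2L_0\}^q$. The planted vector in the merged mode has squared norm $M^{J'}$. Its rotation has the law of $\varrho\xi$, where $\xi$ is standard Gaussian and $\varrho=M^{J'/2}/\|\xi\|_2=(1+o_P(1))R^{-J'/2}$. For tuples $\mathbf i$ of $J$ sites and $\mathbf a$ of $J$ labels, we now have under $H_1$
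\begin{equation}\label{array}
W^{(k)}_{\mathbf i,\mathbf a,\omega}=m\varrho\,\xi_{k\omega}\,\mathbf 1\{a_j=a^*_{j,i_j}\text{ for all }j\le J\}+\text{noise}.
\end{equation}
The noise is i.i.d.\ $N(0,1)$ and independent of the signal. Under $H_0$ there is only noise.

\medskip
\emph{Step 3: a smooth index that stores the labels.}
Write $x=(t,y)\in\R^q\times\R^{d-q}$. For $1\le j\le J$, put
\[
h_j=h\rho^{j-1},\qquad v_j=\tfrac1{10}h\rho^{\vartheta(j-1)} .
\]
The \emph{cells} of level $j$ are the cubes $h_j(z+[-\frac12,\frac12)^d)$ with $z\in\Z^d$. The site of such a cell is $z\bmod\rho$. On each cell choose a smooth product cutoff $\chi$ that vanishes near the boundary, equals one at distance at least $v_j$ from the boundary, and has derivatives of order $i$ of size $O(v_j^{-i})$. Given a label $a$, define on each cell of level $j$
\[
G_j(x;a)=\frac{R_0^{j-1}}{L_0}\,\langle a,y-y_0\rangle\,\chi(x),
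\]
where $y_0$ is the $y$-coordinate of the center of the cell. Let $\mathbf i(x)$ be the tuple of sites of the $J$ cells that contain $x$. With $e_1$ the first basis vector of $\R^q$, put
\[
g_{\mathbf a}(x)=t+e_1\sum_{j\le J}G_j(x;a_j),\qquad g(x)=t+e_1\sum_{j\le J}G_j(x;a^*_{j,i_j(x)}).
\]
The reduction can evaluate every $g_{\mathbf a}$, but it does not know $g$.

However labels are assigned to cells, the level-$j$ term is smooth. Its derivatives of order $i$ are $O(\delta R_0^j\rho^{j-1}v_j^{-i})$. Its $C^\beta$ norm is therefore
\begin{equation}\label{smooth}
\lesssim\ \delta R_0^j\rho^{j-1}v_j^{-\beta}\ \lesssim\ \delta h^{-\beta}\rho^\gamma=\rho^{\gamma-\beta}\longrightarrow0 .
\end{equation}
So for large $\rho$, the index $g$ satisfies the bound in the definition of $\mathcal F$, and $\cR_\iota(g)=[\iota,1-\iota]^d$.

\medskip
\emph{Step 4: near-orthogonality.}
Call the cubes of the grid $(h/2)\Z^d$ in $[0,1)^d$ \emph{atoms}. Each atom lies in one cell of each level. At most $2^{d(J+1)}$ atoms have the same tuple of sites. Indeed, in each coordinate the cell index at level $J$ takes $\rho+1$ consecutive values, and so does the index at level $j$ once the index at level $j+1$ is given. Each residue modulo $\rho$ thus leaves at most two choices.

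Say that level $j$ is \emph{switching} on an atom if the atom comes within $v_j$ of a face of its level-$j$ cell. Suppose that levels $i<j$ are both switching at faces normal to the same axis. Since $\rho$ is even, $h_j(\Z+\frac12)\subset h_i\Z$. The two faces are therefore at least $h_i/2$ apart, and so $h_i/2\le h/2+2v_j$. This reads $\rho^{i-1}\le1+\frac25\rho^{\vartheta(j-1)}$, which forces $i-1\le\vartheta(j-1)$. Consequently the number of levels switching on any atom is at most
\[
J_0=d\Big(2+\frac{\log J}{\log(1/\vartheta)}\Big).
\]
In particular $R^{J_0}\approx1$.

We claim that, for every atom $S$ and all real coefficients $b_{\mathbf a,\omega}$,
\begin{equation}\label{bessel}
\int_S\Big(\sum_{\mathbf a,\omega}b_{\mathbf a,\omega}\cos\frac{2\pi\langle\omega,g_{\mathbf a}(x)\rangle}h\Big)^2dx\ \lesssim\ h^dR^{J_0}\sum_{\mathbf a,\omega}b_{\mathbf a,\omega}^2 .
\end{equation}
By Cauchy--Schwarz, it suffices to fix the labels of the switching levels and to prove the bound without the factor $R^{J_0}$. We may also replace the cosines by complex exponentials.

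Let $G^\circ$ be the sum of the terms of the switching levels. All other cutoffs equal one on $S$. Hence, on $S$,
\[
g_{\mathbf a}(x)=t+e_1\big\{G^\circ(x)+\langle\bar a,y\rangle/L_0+\mathrm{const}(\mathbf a)\big\},\qquad \bar a=\sum_{j\text{ not switching}}R_0^{j-1}a_j .
\]
Distinct choices of the remaining labels give distinct integer vectors $\bar a$. Change variables from $(t,y)$ to $(t+e_1G^\circ(x),y)$. By \eqref{smooth}, this map is injective, has Jacobian $1+o(1)$, and sends $S$ into a cube of side $h$. Up to constant phases, the exponentials become plane waves with frequencies $(\omega,\omega_1\bar a/L_0)/h$. Since $\omega_1\ge L_0$, these frequencies are $1/h$-separated. Now majorize the indicator of the cube by a multiple of a Gaussian of width $h$. The Gram matrix of the plane waves under this weight has absolute row sums $O(h^d)$. This proves \eqref{bessel}.

\medskip
\emph{Step 5: generating the regression samples.}
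Put $\varsigma=\tau m^{-1}(R^{J'}/L)^{1/2}$. For each task $k$, draw $2n$ uniform covariates. Form a matrix $\mathbf A_k$ with one row per covariate $X$ and with columns indexed by $(\mathbf i,\mathbf a,\omega)$. Its entries are
\[
\varsigma\,\mathbf 1\{\mathbf i=\mathbf i(X)\}\cos\frac{2\pi\langle\omega,g_{\mathbf a}(X)\rangle}h .
\]
Each row has squared norm at most $\varsigma^2R^JL$. Since boundedly many atoms share a tuple of sites, \eqref{bessel} gives $\|\E\,\mathbf A_k^\top\mathbf A_k\|_\op\lesssim n\varsigma^2h^dR^{J_0}$. Apply Theorem~\ref{chernoff} with a union bound over tasks, and then \eqref{sizes} and \eqref{r}. With probability $1-o(1)$,
\[
\max_k\|\mathbf A_k\|_\op^2\ \lesssim\ \varsigma^2\big(nh^dR^{J_0}+R^JL\log n\big)\ \approx\ \tau^2\big(n\sqrt K\,\delta^\kappa+\sqrt K\,\delta^{-\kappa}\big)\ \le\ 2n^{-\eta/2}.
\]
Fix $J$ so large that the factor hidden in $\approx$ is at most $n^{\eta/4}$. Then $\|\mathbf A_k\|_\op\le1/2$ for all $k$, with probability $1-o(1)$. If this fails, the test accepts $H_0$.

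Otherwise, let the response vector of task $k$ be $\mathbf A_kW^{(k)}$ plus an independent centered Gaussian vector with covariance $I-\mathbf A_k\mathbf A_k^\top$. Given the covariates, the total noise is standard Gaussian. So, up to total variation $o(1)$, the responses under $H_0$ are pure noise. Under $H_1$, by \eqref{array}, they follow model \eqref{model} with uniform covariates, standard Gaussian noise, the index $g$ of Step 3, and the links
\[
f_k(t)=\varrho R^{J'/2}\,\frac\tau{\sqrt L}\sum_\omega\xi_{k\omega}\cos\frac{2\pi\langle\omega,t\rangle}h .
\]

These links are $h$-periodic trigonometric polynomials with frequencies $O(1/\delta)$. Gaussian tail bounds on a grid of polynomial size, together with Bernstein's inequality for derivatives, give $\max_k\|f_k\|_\infty\le\tau\log n$ with probability $1-o(1)$. On that event $\|f_k\|_{C^\alpha}\lesssim\delta^{-\alpha}\tau\log n\to0$ by \eqref{r}. Hence $(F,g)\in\mathcal F$.

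By the law of large numbers, the mean square of $f_k$ over a period, averaged over $k$, is $(1+o_P(1))\tau^2/2$. By \eqref{smooth}, the map $x\mapsto(g(x),y)$ is injective and tends to the identity together with its first derivatives. The image of $[\iota,1-\iota]^d$ therefore contains a fixed cube. It follows that $\|F\circ g\|^2_{\cR_\iota(g)}\gtrsim\tau^2$ with probability $1-o(1)$.

\medskip
\emph{Step 6: the test.}
Run $\bar\mu$ on the first $n$ observations of each task. Among the remaining observations, keep those with covariate in $[\iota,1-\iota]^d$. Let $\mathbf y$, $\mathbf u$ and $\mathbf f$ be the vectors of their responses, their predicted means and their true means. Reject $H_0$ if $\langle\mathbf u,\mathbf y\rangle>\|\mathbf u\|_2\log n$.

Under $H_0$, the vector $\mathbf y$ is standard Gaussian given $\mathbf u$, so the rejection probability tends to zero. Under $H_1$, condition on a pair $(F,g)$ with the properties just established. Chebyshev's inequality and the bound on $\|f_k\|_\infty$ give $\|\mathbf f\|_2^2\gtrsim nK\tau^2$ with probability $1-o(1)$. The assumed risk bound gives
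\[
\E\|\mathbf u-\mathbf f\|_2^2=O(nK\,n^{-\eta}r)=o(nK\tau^2).
\]
So $\langle\mathbf u,\mathbf f\rangle/\|\mathbf u\|_2\ge\|\mathbf f\|_2/2$ with probability $1-o(1)$, and this grows as a power of $n$. The noise adds a standard Gaussian variable to this ratio. The test therefore rejects with probability tending to one.

Since $s$ is fixed, every step takes time polynomial in $M_0$. This contradicts Conjecture~\ref{hpc}. \qed

\section{External results}\label{external}

\begin{thm}[Least squares, {\citealp[Theorem 11.5]{GKKW}}]\label{ls}
Consider $N\ge2$ i.i.d.\ pairs with $|Y|\le b$, regression function $\mu$ and covariate law $P$. Let $\hat v$ be a least squares estimator over a class $\mathcal G$ whose subgraphs have VC dimension $V$, clipped to $[-b,b]$. Then, for an absolute constant $C$,
\[
\E\|\hat v-\mu\|^2_{L^2(P)}\le Cb^2\,\frac{(V+1)\log N}N+2\inf_{v\in\mathcal G}\|v-\mu\|^2_{L^2(P)} .
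\]
\end{thm}

\begin{thm}[Assouad's bound for H\"older balls, {\citealp[Chapter 3]{GKKW}}]\label{assouad}
Consider regression with $N$ uniform covariates in $[0,1]^m$ and standard Gaussian noise. Every $C^s$ ball of fixed positive radius about zero carries a prior, on functions supported in a given subcube, whose Bayes risk for integrated squared error is at least a constant times $N^{-2s/(2s+m)}$.
\end{thm}

\begin{thm}[Metric entropy, {\citealp{KT}}]\label{entropy}
A $C^s$ ball on a cube in $\R^m$ has a uniform $t$-net with log-cardinality $O(t^{-m/s})$.
\end{thm}

\begin{thm}[Matrix Chernoff, {\citealp[Section 5]{Tropp}}]\label{chernoff}
Let $S$ be a sum of independent positive semidefinite $m\times m$ matrices, each of norm at most $b$. For $t\ge2e\|\E S\|_\op$, we have $\mathbb P(\|S\|_\op\ge t)\le m\,2^{-t/b}$.
\end{thm}

\end{document}
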